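# How Many Bits per State? The Memory–Regret Trade-off of Network-Assist Online Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Network-assist bandit algorithms are told the network state and keep a table of statistics for each state. With $S$ states, $K$ arms per state, $T$ slots, and $M$ state changes signalled within $C$ slots, Dai et al. obtain regret $O(\sqrt{SKT\log T}+CM)$. We study how far regret and memory can be improved together when the agent carries only $bS$ bits across each state change. Assume known parameters, a state sequence fixed in advance, many states ($S\ge c_0\log^2T$), frequent revisits ($M\ge SKT^\alpha$ for a fixed $\alpha>0$), and short delays ($CM\le\sqrt{SKT}$). For all $b\ge6\lceil\log_2K\rceil$, we prove that the minimax regret is $\Theta(\sqrt{SKT(1+\log T/b)})$, with constants depending only on $\alpha$. For fixed $K$, one can therefore remove the logarithm from the known bound, or shrink each table to a constant number of bits, but not both. For $b\le\log_2K-1/2$, the minimax regret is $\min\{T,\sqrt{MTK2^{-b}}\}$ up to a factor $O(b+1)$. For Hölder payoffs on an interval and $S\ge c_0\log^2T$, we determine the trade-off for every $b$, up to logarithmic factors and the additive term $CM$.**

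## I. Introduction

A protocol that tunes itself online meets the same network conditions many times. Dai, Wang, Ye and Lui [1] exploit this through *network-assist* signals, which name the current state and the arms worth trying in it. Their algorithms, DNS-UCB for discrete arms and CNS-UCB for continuous arms, save their statistics when a state ends and reload them when it returns. As a result, the cost of learning scales with the number of states $S$ rather than the number of changes $M$.

This gain is paid for in memory. A table of counts and means takes order $K\log T$ bits per state, and memory is a stated concern of [1]. Small-space algorithms [2], [3], run once per state, need $O(\log T)$ bits per state and lose logarithmic factors in regret. Yet the optimal policy itself takes only $\log K$ bits per state. This leaves two questions. Does optimal learning need more memory than its outcome? And what is achievable when even the outcome does not fit?

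We answer both for an agent with $b$ bits per state on average, known parameters, and a state sequence fixed in advance. Our contributions are the following.

1) For $M\ge SK$, we prove the lower bound $\Omega(\sqrt{SKT(1+\log(M/SK)/(b+1))})$. The proof carries a recent estimation bound of Wu, Wang and Deng [4] over to adaptive sampling while retaining the factor $K$.

2) For $S\ge c_0\log^2T$ and $b\ge6\lceil\log_2K\rceil$, we give an algorithm with regret $O(\sqrt{SKT(1+\log T/b)})+CM$ on every state sequence. It matches the lower bound up to constants when $M\ge SKT^\alpha$ and $CM\le\sqrt{SKT}$.

3) In the same regime, with $b\le\log_2K-1/2$, we show that each bit per state halves the effective number of arms, up to a factor $O(b+1)$ in regret.

4) For continuous arms and $S\ge c_0\log^2T$, we determine the regret at every memory size, up to logarithmic factors and the additive term $CM$.

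## II. System Model and Problem Formulation

Write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Throughout, $2\le S\le M\le T$. Implied constants are absolute unless stated otherwise.

The states $s_1,\dots,s_T\in[S]$ change at most $M$ times. The first state is announced at once. Each later state is announced by a signal that is at most $C$ slots late and precedes the next change, where $C\ge0$ is an integer. The states and delays are fixed in advance and unknown to the agent.

A signal also specifies the arm space of its state. We consider two types.

- **Discrete.** The arms are identified with $[K]$, where $K\ge2$.
- **Continuous.** The arms are identified with $[0,1]$, and the means satisfy $|\mu_s(x)-\mu_s(y)|\le|x-y|^\beta$ for some $0<\beta\le1$.

Playing $a_t$ returns an independent payoff $u_t\in[0,1]$. Its law depends only on $(s_t,a_t)$ and has mean $\mu_{s_t}(a_t)$. The regret is
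$$\mathbb E\sum_{t=1}^T\Big(\max_a\mu_{s_t}(a)-\mu_{s_t}(a_t)\Big).$$
A slot played under an outdated signal contributes at most 1.

An *epoch* is the period between two consecutive signals. A *$B$-bit agent* works as follows. When a signal arrives, it writes a word of $B$ bits and forgets everything else. During the next epoch it may use that word, the signal, a clock, fresh randomness, and everything it observes in that epoch. It knows $T,S,M,C$, and $K$ or $\beta$. The word may encode the states jointly in any way.

Set $b=B/S$. Let $R_K(b)$ and $R_\beta(b)$ be the minimax regrets of $B$-bit agents for the two types of arm space.

## III. Algorithm Design

Comparing two nearly equal arms takes a counter of order $\log T$ bits, and we cannot afford one for every state. We therefore make each state need a counter only with small probability at any given time. The states then share a small pool of counters.

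### A. Discrete Arm Space Algorithm

We handle delay by the rollback idea of [1]. When a signal arrives, the agent undoes the last $C$ slots of the epoch, or the whole epoch if it is shorter. Each state runs its own copy of Algorithm 1 on its *retained* slots.

Split $[K]$ into $Q$ nonempty groups of size at most $k=\lceil K/Q\rceil$. Each state has an incumbent group $I$, which it plays in *idle* slots. Within $I$ it chooses arms by Tsallis-INF, restarted at every signal and whenever an incumbent is installed. Tsallis-INF needs no horizon and has expected regret $O(\sqrt{kn})$ after $n$ slots on $k$ arms [5]. Idle payoffs are used for nothing else.

A challenger $G$ occasionally duels the incumbent, and replaces it when its score $z$ reaches the level $L$. The level rises slowly, so an old incumbent is hard to remove by accident.

**Algorithm 1** CONTEST, with parameters $Q,r,\epsilon,\bar L$ and a duel subroutine

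```
1: I ← first group; L ← 1; η ← ε/16
2: loop                                        (one contest)
3:     z ← 0
4:     repeat                                  (one test)
5:         Play idle slots; after each, stop with probability r
6:         if z = 0 then draw G uniformly from the Q groups
7:         if G wins DUEL(G, I) then z ← z + 1
8:         else if z > 0 then z ← z − 1 with probability η
9:     until z = 0 or z = L
10:    if z = L then I ← G; L ← 1               (G is installed)
11:    else if L < L̄ then L ← L + 1 with probability η·8^(−L)
```

We use two duels, each with a precision parameter $J$. Both first replace each payoff $u$ by a Bernoulli$(u)$ bit. WALK compares single arms.

**Subroutine 1** WALK$(G,I)$

```
1: Z ← 1
2: for d = 1, ..., 4^J do
3:     Pull G and then I, obtaining bits y and y'
4:     Add y − y' to Z if y ≠ y'; otherwise add a fair random sign
5:     if Z = 0 then return "G loses"
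6:     if d = 4^i and Z ≥ 1 + 2^i (5 + J − i) then return "G wins"
7: return "G loses"
```

SCAN compares groups. Let $\Lambda=\lceil3\ln T\rceil$. After $n$ pulls in the current pass, an arm's confidence bounds are its empirical mean plus or minus $\sqrt{\Lambda/n}$. The variable `low` starts at 0 and tracks the largest lower bound seen in the duel.

**Subroutine 2** SCAN$(G,I)$

```
1: for i = 1, ..., J do
2:     for each arm of G and then of I do
3:         Pull it until its upper bound is below low, or Λ·4^i times
4:     high ← largest final upper bound of an arm of I in this pass
5:     if low > high then return "G wins"
6:     With probability 1/2, return "G loses"
7: return "G loses"
```

For each state, the stored word holds $(I,L,G,z)$ and a flag showing whether a duel is in progress. If $\bar L=1$, only $I$ and the flag are needed outside duels. The word ends with the variables of the unfinished duels, listed in order of state.

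### B. Continuous Arm Space Algorithm

We run Algorithm 1 with SCAN on a uniform grid, whose size is chosen in Appendix C. The stored group records the approximate position of the best arm, and Tsallis-INF refines that position on each visit.

## IV. Theoretical Analysis

### A. Discrete Arm Space

We begin with the limits that apply to every agent.

**Theorem 1.** *For every $C\ge0$:*

*(i) If $M\ge SK$, then*
$$R_K(b)=\Omega\left(\sqrt{SKT\Big(1+\frac{\log(M/(SK))}{b+1}\Big)}\right).$$

*(ii) If $b\le\log K-\frac12$, then*
$$R_K(b)=\Omega\left(\frac{\min\{T,\sqrt{MTK2^{-b}}\}}{b+1}\right).$$

**Remark 1.** Part (ii) is the cost of being unable to store the best arms. Part (i) is the cost of being unable to store the evidence needed to find them. Both hold for a known periodic state sequence with zero delays. Its visits last at least $\lfloor T/M\rfloor$ slots, so it meets the spacing assumption of [1] whenever $C<\lfloor T/M\rfloor$. The proof is in Appendix A.

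**Theorem 2.** *There is an absolute constant $c_0$ such that the following hold when $S\ge c_0\log^2T$.*

*(i) If $b\ge6\lceil\log K\rceil$, then*
$$R_K(b)\le O\left(\sqrt{SKT\Big(1+\frac{\log T}{b}\Big)}\right)+CM.$$

*(ii) For every $b\ge0$,*
$$R_K(b)\le O\left(\sqrt{SKT}\log T+\sqrt{MTK2^{-b}}\right)+CM.$$
*The term $\sqrt{MTK2^{-b}}$ can be omitted if $b\ge\lceil\log K\rceil+2$.*

The proof is in Appendix B. The two theorems combine as follows.

**Corollary 1.** *Fix $\alpha>0$. Suppose $S\ge c_0\log^2T$, $M\ge SKT^\alpha$ and $CM\le\sqrt{SKT}$. With constants depending only on $\alpha$,*
$$R_K(b)=\Theta\left(\sqrt{SKT\Big(1+\frac{\log T}{b}\Big)}\right)\qquad\text{for }b\ge6\lceil\log K\rceil.$$
*For $b\le\log K-\frac12$, $R_K(b)$ equals $\min\{T,\sqrt{MTK2^{-b}}\}$ up to a factor $O(b+1)$.*

**Remark 2.** In this regime, for $6\lceil\log K\rceil\le b\le\log T$,
$$(\text{regret})^2\times(\text{memory in bits})=\Theta(S^2KT\log T).$$
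For two arms this gives three distinct rates. Half a bit per state yields $\Theta(\sqrt{MT})$, the same order as no memory. Six bits yield $\Theta(\sqrt{ST\log T})$, the order of the DNS-UCB guarantee. Reaching $O(\sqrt{ST})$ takes $\Theta(\log T)$ bits per state, although one bit names the best arm.

### B. Continuous Arm Space

Let $\gamma=\beta/(2\beta+1)$ and
$$\Phi(b)=T\Big(\frac ST\Big)^\gamma+T\min\left\{2^{-\beta b},\Big(\frac{2^{-b}M}{T}\Big)^\gamma\right\}.$$

**Theorem 3.** *For all $b\ge0$, $R_\beta(b)=\Omega(\Phi(b)/\log T)$. If $S\ge c_0\log^2T$, then also $R_\beta(b)\le O(\Phi(b)\log T)+CM$.*

**Remark 3.** Define
$$b^*=\min\left\{\frac{\log(T/S)}{2\beta+1},\ \log\frac MS\right\}.$$
The second term of $\Phi$ is at most the first when $b\ge b^*$. Otherwise it is at least $2^{\gamma(b^*-b)}$ times the first. So for fixed $\beta$, $C=0$ and $S\ge c_0\log^2T$, the optimal rate $\tilde O(S^\gamma T^{1-\gamma})$ is attainable with $\lceil b^*\rceil$ bits per state and requires $b^*-O(\log\log T)$. The proof is in Appendix C.

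## V. Consequences for Network Applications

The following consequences are asymptotic. We have not optimized constants or run experiments.

### A. Wireless Channel Selection (Discrete Arms)

In the cognitive radio model of [1], a state is a pattern of occupied channels, so states can far outnumber channels. Under Theorem 2(i), the regret guarantee of DNS-UCB survives when each pattern's table is replaced by $6\lceil\log K\rceil$ bits on average. Corollary 1 gives the worst-case return on any further memory.

### B. Rate Control (Continuous Arms)

Suppose a sender tunes a rate for each of $S$ externally determined path conditions. For $\beta=1$, CNS-UCB guarantees regret $\tilde O(\sqrt S\,T^{2/3})+O(CM)$ with $\tilde O(T^{1/3})$ memory for storing arms. No agent achieves this in general with that much memory *in total*. For example, take $S=T^{1/2}$, $M=T^{9/10}$ and $C=0$. Theorem 3 then forces regret $\tilde\Omega(T^{29/30})$, whereas the guarantee is $\tilde O(T^{11/12})$.

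Read *per state*, however, the figure can be reduced exponentially, to $\lceil\frac13\log(T/S)\rceil$ bits. Our upper bounds do not cover states that react to the sender's own actions, such as ECN ratios.

## VI. Related Work

For a single state, Liau et al. [2] obtain near-optimal regret with a constant number of words, and Zhu and Huang [3] treat Lipschitz bandits with $O(\log T)$ bits. Recent work [6], [7] trades memory against the number of batches. Zou et al. [8] study decision loss when contexts are compressed into a bounded number of memory states. To our knowledge, none of these gives the regret of many labelled states that share a bit budget.

The closest lower bounds concern passive streams. Braverman, Garg and Woodruff [9] show that computing the majority of $n$ fair coins takes $\Omega(\log n)$ bits, and [9], [10] prove direct-sum versions. Wu, Wang and Deng [4, Lemma B.3] show that, in $d$-dimensional mean estimation, $B$ bits retain Fisher information of trace $O(n(B+d)/\log n)$. Lemma 1 below is a version of their bound for increments whose law depends on the memory, proved with the information measure of [9]. We do not claim the $B/\log n$ phenomenon as new.

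A bandit lower bound needs more than this. Information must be controlled for $K$ separate alternatives per state, under adaptive sampling, all measured from a common null instance. Our window argument does so. The planted-arm and bump instances are standard [11], [12].

The algorithm also draws on earlier ideas. An incumbent that becomes harder to displace appears in Assadi and Wang [13]. The level is a Morris counter [14], and the score resembles the finite-memory tests of Hellman and Cover [15]. SCAN adapts the passes of [2], with random test scales as in [16]. The new requirement is that counters be rarely in use at *every* time, because the state sequence may suspend each state at any moment.

## VII. Conclusion

With many frequently revisited states, short delays and at least $6\lceil\log K\rceil$ bits per state, we have determined the memory–regret trade-off of network-assist learning up to constants. Several gaps remain: the factor $b+1$ for small memories, the exact order for $b$ between $\log K-\frac12$ and $6\lceil\log K\rceil$, and the logarithms for continuous arms. We have also not settled the cases of few states or subpolynomially many revisits.

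## Appendix

### A. Proof of Theorem 1

Let $n=\lfloor M/S\rfloor$ and $\ell=\lfloor T/(nS)\rfloor$. Then $nS\ell\ge T/2$ and $\ell\le2T/M$. The state sequence has $n$ *cycles*, each visiting states $1,\dots,S$ for $\ell$ slots apiece. Leftover slots extend the last visit and are ignored. All delays are zero.

An instance is a vector $\theta\in\{0,\dots,K\}^S$. Payoffs are Bernoulli. In state $s$, arm $\theta_s$ has mean $\frac12+\Delta$ and the others have mean $\frac12$. If $\theta_s=0$, all means are $\frac12$ and we call $s$ *null*.

**Lemma 1.** *Let $W_0$ be fixed. For $i\in[m]$, suppose the law of $(X_i,W_i)$ given the past depends only on $i$ and $W_{i-1}$. Suppose $W_i$ takes at most $2^B$ values, and the vector $X_i$ satisfies $\mathbb E[e^{\langle u,X_i\rangle}\mid W_{i-1}]\le e^{\ell\|u\|^2/2}$ for all $u$. Then*
$$F:=\mathbb E\Big\|\mathbb E\Big[\sum_{i=1}^mX_i\,\Big|\,W_m\Big]\Big\|^2\le\frac{4\ell mB}{\log(m+1)}.$$

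*Proof.* Measure information in nats, and put $W_t=W_m$ for $t>m$. Let $Y=\mathbb E[\sum_iX_i\mid W_m]$ and $Y_t=\mathbb E[Y\mid W_t]$. The $X_i$ are conditionally centred. By the Markov property, $(Y_t)$ is a martingale for the full history, with $Y_0=0$.

Set $v_t=\mathbb E\|Y_t-Y_{t-1}\|^2$ and $c_i=\mathbb E\langle Y,X_i\rangle$. Then $\sum_tv_t=\sum_ic_i=F$.

Fix $i,h\in[m]$ and let $t=i+h-1$. The vector $U=Y_t-Y_{i-1}$ is a function of $(W_{i-1},W_t)$. It satisfies $\mathbb E\langle U,X_i\rangle=c_i$ and $\mathbb E\|U\|^2=\sum_{j=i}^tv_j$. If $X_i$ is resampled independently of $W_t$ given $W_{i-1}$, then $\exp(\lambda\langle U,X_i\rangle-\lambda^2\ell\|U\|^2/2)$ has mean at most 1. The variational formula for relative entropy, with $\lambda=1/(\ell h)$, therefore gives
$$I(X_i;W_t\mid W_{i-1})\ge\frac{c_i}{\ell h}-\frac1{2\ell h^2}\sum_{j=i}^{i+h-1}v_j.$$
For fixed $h$, each $v_j$ appears for at most $h$ values of $i$. The sum over $i$ is thus at least $F/(2\ell h)$. The sum over $i$ and $h$ is at least $F\ln(m+1)/(2\ell)$.

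On the other hand, the Markov property gives
$$0\le I(X_i;W_t\mid W_{i-1})\le H(W_t\mid W_{i-1})-H(W_t\mid W_i).$$
For fixed $t$, the right side telescopes over $i$ to at most $B\ln2$. There are fewer than $2m$ values of $t$. Hence $F\ln(m+1)/(2\ell)\le2mB\ln2$. □

**Lemma 2.** *Suppose $h:=K2^{-b-1/2}\ge1$, $\Delta\le\frac14$ and $32\Delta^2\ell\le h$. Then every agent has regret at least $\Delta T/(256(b+1))$ on some $\theta\in[K]^S$. If $M=S$, this holds with $b$ replaced by $0$, whatever the memory size.*

*Proof.* Draw $\theta$ uniformly from $[K]^S$. Fix a cycle and a position within a visit. Let $A_s$ be the arm played at that position in state $s$. Let $W$ be the word at the start of the cycle, and $W^s$ the word at the start of its visit to $s$.

Since $W^s$ is generated from $(W,\theta_{<s})$ and fresh noise, we have, in bits,
$$\sum_sI(\theta_s;W^s)\le\sum_sI(\theta_s;W\mid\theta_{<s})=I(\theta;W)\le B.\tag{1}$$
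If $M=S$, there is one cycle and $W$ is fixed, so the bound is 0.

Let $P_{w,a}$ be the law of the visit to $s$ when $W^s=w$ and $\theta_s=a$. Let $N_a$ be the expected number of pulls of $a$ under $P_{w,0}$. The chain rule gives $\mathrm{KL}(P_{w,0}\|P_{w,a})\le4\Delta^2N_a$ in nats. By Pinsker's inequality,
$$P_{w,a}(A_s=a)\le P_{w,0}(A_s=a)+\Delta\sqrt{2N_a}.$$
Define the list $\mathcal L_s(w)=\{a:P_{w,a}(A_s=a)>3/4\}$, and let $x$ be its size. Summing over the list gives $\frac34x\le1+\Delta\sqrt{2\ell x}$. So either $x\le1$ or $x\le32\Delta^2\ell$. In both cases $x\le h$.

Let $p$ be the average over $s$ of $\Pr(\theta_s\notin\mathcal L_s(W^s))$, and let $H_2$ be the binary entropy. Conditioning on whether $\theta_s$ is in the list, and using (1) and concavity,
$$\log K-b\le H_2(p)+(1-p)\log h+p\log K.$$
This says $\frac12\le H_2(p)+p(b+\frac12)$. Since $H_2(1/32)<1/4$, it forces $p\ge1/(32(b+1))$. Outside the list, the agent errs with probability at least $1/4$. Summing over cycles and positions gives regret at least $\Delta nS\ell/(128(b+1))$. □

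*Proof of Theorem 1.* Part (ii) follows from Lemma 2 with $\Delta=\min\{1/4,\sqrt{h/(32\ell)}\}$. Applying the lemma to the one-cycle sequence also gives $R_K(b)=\Omega(\sqrt{SKT})$ whenever $T\ge SK$. It remains to prove the logarithmic term of (i), where $n\ge K$.

*Step 1: parameters.* Set
$$m=\lfloor\sqrt{n/K}\rfloor,\qquad\phi=\frac{b+1}{\log(m+1)},\qquad\sigma^2=\frac K{5120\,\ell n\phi},\qquad\Delta=\frac\sigma2,\qquad\psi=\sigma^2\ell m.$$
Because $\log(m+1)\le\min\{m,2\sqrt m\}$, we have $m\phi\ge1$ and $m\phi^2\ge\frac14$. Also $\psi\le1/(5120m\phi)$. Therefore
$$\psi\le\min\{\tfrac12,\phi\},\qquad m\le n\phi,\qquad\sigma<1.\tag{2}$$
Divide the cycles into *windows* of $m$ cycles, the last possibly shorter.

*Step 2: one window.* Fix $\theta$, a window, and the word at its start. Expectations are under $\theta$. For a null state $s$, let $\theta^{sa}$ be $\theta$ with $\theta_s$ changed to $a$. Put $\xi_t=2u_t-1$ and $e_t^{sa}=\mathbb I\{s_t=s,a_t=a\}$. Within the window, the likelihood ratio of $\theta^{sa}$ to $\theta$ is the martingale
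$$\Pi_t^{sa}=\prod_{t'\le t}(1+\sigma\xi_{t'}e_{t'}^{sa}).$$

The quantity $V_t=\sum_a\mathbb E(\Pi_t^{sa}-1)^2$ changes only in the at most $\ell m$ slots of state $s$. In such a slot it grows by
$$\sigma^2\,\mathbb E\sum_ae_t^{sa}(\Pi_{t-1}^{sa})^2\le2\sigma^2(1+V_{t-1}).$$
Consequently
$$V_t\le e^{2\psi}-1\le4\psi.\tag{3}$$

At the end of a full window, write $\Pi^{sa}-1=\sigma\sum_{i=1}^mX_i^{sa}+E^{sa}$, where
$$X_i^{sa}=\sum_{t\in\text{cycle }i}\xi_te_t^{sa},\qquad E^{sa}=\sigma\sum_t(\Pi_{t-1}^{sa}-1)\xi_te_t^{sa}.$$
Orthogonality of martingale increments and (3) give $\sum_a\mathbb E(E^{sa})^2\le4\psi^2$.

View $X_i$ as a vector indexed by the pairs $(s,a)$ with $s$ null. Then $\langle u,X_i\rangle$ is a sum of conditionally fair signs with predictable coefficients. The squared coefficients total at most $\ell\sum_s\max_au_{sa}^2\le\ell\|u\|^2$. So Lemma 1 applies, with $W_i$ the word after cycle $i$. It yields
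$$\sum_{s\text{ null}}\sum_a\mathbb E\big(\mathbb E[\Pi^{sa}\mid W_m]-1\big)^2\le8S\psi\phi+8S\psi^2\le16S\psi\phi.\tag{4}$$

*Step 3: joining the windows.* Fix a cycle and a position, and define $A_s$ as in Lemma 2. Consider the words at the ends of all earlier windows, followed by $A_s$. This sequence is a Markov chain under both $\theta$ and $\theta^{sa}$. Let $\bar\Pi_j$ be its one-step likelihood ratios, and set $\chi^{sa}=\sum_j\mathbb E_\theta(\bar\Pi_j-1)^2$.

Apply (4) to the at most $n/m$ full windows. Apply (3) and Jensen's inequality to the last step. With (2), this gives
$$\sum_{s\text{ null}}\sum_a\chi^{sa}\le\frac nm16S\psi\phi+4S\psi\le20S\sigma^2\ell n\phi=\frac{SK}{256}.\tag{5}$$

Let $\Gamma_j=\prod_{i\le j}\bar\Pi_i$. Let $\nu$ be the first index with $\Gamma_j\ge2$, or the last index if there is none. Orthogonality gives $\mathbb E_\theta(\Gamma_\nu-1)^2\le4\chi^{sa}$. Also $(1-\Gamma_{\rm last})_+\le|\Gamma_\nu-1|$ on every path. So the two laws of the chain are within total variation $2\sqrt{\chi^{sa}}$, and
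$$P_{\theta^{sa}}(A_s=a)\le P_\theta(A_s=a)+2\sqrt{\chi^{sa}}.\tag{6}$$

*Step 4: regret.* Draw the $\theta_s$ independently, equal to 0 with probability $\frac12$ and otherwise uniform on $[K]$. Then
$$\Pr(A_s=\theta_s)=\mathbb E\Big[\mathbb I\{\theta_s=0\}\frac1K\sum_aP_{\theta^{sa}}(A_s=a)\Big].$$
By (5), (6) and Cauchy–Schwarz, the average of this over $s$ is at most $\frac1{2K}+\frac18\le\frac38$. A state is non-null with probability $\frac12$, so the average regret per slot is at least $\Delta/8$. The total is at least
$$\frac{\Delta nS\ell}8=\Omega\big(\sqrt{SKT/\phi}\big).$$
Finally, $\log(m+1)\ge\frac12\log(n/K)\ge\frac12(\log(M/(SK))-1)$. Together with the bound $\Omega(\sqrt{SKT})$, this proves (i). □

### B. Proof of Theorem 2

Each change causes at most $C$ slots to be discarded. We also count as discarded any outdated slots at the end of the horizon. These cost at most $CM$ in total. The retained slots are deterministic and correctly labelled. Let $T_s$ be their number in state $s$.

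We first allow an unlimited pool. The states then run independent processes, which we extend beyond $T_s$ for the analysis.

Fix a state. The *value* of a group is its largest mean. Fix a group $G^*$ of largest value, and let $g_I$ be the value of $G^*$ minus that of $I$. An idle slot costs $g_I$ plus the regret within $I$, which we treat separately. Let $\tau$ be the length of a duel in slots. We need four properties.

- **(D1)** If $g_I\ge\epsilon$, then $G^*$ beats $I$ with probability at least $g_I/8$.
- **(D2)** Every challenger beats $G^*$ with probability at most $\delta$.
- **(D3)** The expected regret of a duel is at most $g_I\mathbb E\tau+\kappa$.
- **(D4)** $\sum_{d\ge1}\max_{G,I}\Pr(\tau\ge d)\le D$.

**Lemma 3.** *Assume (D1)–(D4) and*
$$\epsilon\le16,\qquad\delta\le\epsilon/1024,\qquad Q\delta\,63^{1-\bar L}\le\epsilon,\qquad rD\le1,\qquad r\kappa\le\epsilon.$$
*Then each fixed retained slot lies in a duel with probability at most $rD$. Apart from regret within the incumbent in idle slots, the state has regret $O(Q/r+\epsilon T_s)$.*

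*Proof.* A duel starts at a given slot with probability at most $r$. Summing over starting slots and using (D4) proves the first claim.

*One contest.* Fix $I,G,L$. Let $p$ be the probability that $G$ wins a duel, and put $\omega=(1-p)\eta/p$. If $p=0$, set $\omega=\infty$; the contest then fails after one test. Otherwise, let $\pi$ be the probability that $G$ is installed, and let $U_j$ be the expected number of tests at score $j$.

We have $U_0=1$ and $U_L=0$. Counting net crossings from $j$ to $j+1$ gives $pU_j-(1-p)\eta U_{j+1}=\pi$. Solving,
$$\pi=\frac p{1+\omega+\dots+\omega^{L-1}},\qquad U_j=\frac{1+\dots+\omega^{L-1-j}}{1+\dots+\omega^{L-1}}\le\min\{1,\omega^{-j}\}.\tag{7}$$
So a contest has at most $L$ tests in expectation, and at most 2 if $\omega\ge2$. If $\omega<2$, then $p\ge\eta/3$ and $\pi\ge\eta2^{-L}/3$.

*Counting tests.* Consider the contests begun within the first $T_s$ slots, each played to its end. Let $N_{I,L}$ be their expected number with incumbent $I$ and level $L$. Put $N_I=\sum_LN_{I,L}$ and $N=\sum_IN_I$. Each contest but the first follows a distinct duel, so $N\le1+rT_s$.

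Let $f_I$ be the fraction of challengers with $\omega<2$. For $L\ge2$, each removal of $I$ at level $L$ follows a distinct promotion from level $L-1$. Hence
$$N_{I,L}\,f_I\,\eta2^{-L}/3\le N_{I,L-1}\,\eta8^{1-L}.$$
This gives $Lf_IN_{I,L}\le24L4^{-L}N_{I,L-1}\le3N_{I,L-1}$. The expected number of tests with incumbent $I$ is therefore at most
$$2N_I+\sum_{L\ge2}Lf_IN_{I,L}\le5N_I.$$
One test costs at most $g_I/r+g_ID+\kappa\le(2g_I+\epsilon)/r$ in expectation. By Wald's identity, the regret is at most
$$\frac5r\Big(2\sum_IN_Ig_I+\epsilon N\Big).\tag{8}$$

*Counting reigns of $G^*$.* Let $A$ be the expected number of times $G^*$ is installed, initially or by one of these contests. If $g_I\ge\epsilon$ and $G=G^*$, then $p\ge g_I/8\ge2\eta$. So $\omega\le\frac12$, and (7) gives $\pi\ge g_I/16$. Thus
$$\sum_IN_Ig_I\le\epsilon N+16QA.\tag{9}$$

When $I=G^*$, we have $p\le\delta\le\eta/64$. Then $\omega\ge63$ and $\pi\le\delta\,63^{1-L}$. A reign of $G^*$ ends at a given level $L<\bar L$ with probability at most
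$$\frac{\delta\,63^{1-L}}{(63/64)\,\eta8^{-L}}\le\Big(\frac8{63}\Big)^L.$$
These probabilities sum to less than $\frac12$. Every reign but the first follows a removal, so $A\le1+A/2+N\delta\,63^{1-\bar L}$. Hence $QA\le2Q+2\epsilon N$. Substituting into (9) and (8) completes the proof. □

**Lemma 4.** *For single arms, WALK satisfies (D1)–(D4) with $\epsilon=10\cdot2^{-J}$, $\delta=\epsilon/1250$, $\kappa=1$ and $D=170\cdot2^J$.*

*Proof.* The steps are independent signs with mean $x=\mu(G)-\mu(I)$. Let $Z_d$ denote the unstopped walk, and put $\lambda_i=5+J-i$. Given $Z_d$, all paths are equally likely whatever $x$ is. So for $z\ge1$ the ballot theorem gives
$$\Pr(Z_1,\dots,Z_d>0\mid Z_d=z)=\frac{2z}{d+1+z}\le\frac{2z}{d+1}.\tag{10}$$

(D1) Here $x=g_I\ge\epsilon$. The walk stays positive with probability at least $2x/(1+x)\ge x$. By Hoeffding's inequality, $Z_{4^J}\ge1+5\cdot2^J$ with probability at least $\frac12$. Both events are increasing in the steps, so they are positively correlated by Harris's inequality. Together they imply a win.

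(D2) Winning is an increasing event and $x\le0$, so it suffices to take $x=0$. Then $\mathbb EZ_d^2=d+1$. By (10), Cauchy–Schwarz and Hoeffding's inequality, a win at step $4^i$ has probability at most
$$2^{1-i}e^{-\lambda_i^2/4}\le2^{1-i}4^{i-J}/500.$$
The sum over $0\le i\le J$ is at most $2^{2-J}/500=\delta$.

(D3) The regret is $g_I\tau-x\tau/2$. Wald's identity gives $x\,\mathbb E\tau/2=\mathbb EZ_{\tau/2}-1\ge-1$.

(D4) By (10), for every $x$, the duel continues past step $4^i$ with probability at most $2(1+2^i\lambda_i)/4^i\le4\lambda_i2^{-i}$. The next checkpoint is $6\cdot4^i$ slots later. The required sum is at most $2+24\sum_{i<J}\lambda_i2^i\le170\cdot2^J$. □

**Lemma 5.** *If $J\ge1$ and $3k\Lambda4^J\le T$, then SCAN satisfies (D1)–(D4) with $\epsilon=2^{3-J}$, $\delta=T^{-3}$, $\kappa=33k\Lambda J$ and $D=12k\Lambda2^J$. Except with probability $\delta$, a challenger can win only if it has strictly larger value.*

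*Proof.* Pass $i$ ends within $3k\Lambda4^i$ slots of the start, and is reached with probability at most $2^{1-i}$. This gives (D4).

Sample all payoff bits in advance, independently of the coins in line 6. By Hoeffding's inequality, the at most $T$ confidence intervals are all valid except with probability $2T^{-5}\le\delta$. Assume they are valid, and let $v$ be the larger of the two values. Then `low` is at most $v$, and `high` is at least the value of $I$. This proves the last claim and (D2).

An arm of mean $v$ is never stopped early. So after pass $i$, `low` is at least $v-2^{1-i}$.

For (D1), take the least $i$ with $g_I>2^{2-i}$. Then $i\le J$ and $2^{1-i}\ge g_I/4$. In pass $i$, each arm of $I$ is either stopped below `low`, or ends with upper bound at most $v-g_I+2^{1-i}<v-2^{1-i}$. Hence $G^*$ wins if the first $i-1$ coins allow it to continue. The winning probability is at least $(1-\delta)g_I/4$.

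For (D3), consider an arm of mean $v-d$ in pass $i$. If $d\ge2^{3-i}$, then `low` is at least $v-d/2$, and the arm is stopped within $17\Lambda/d^2$ pulls. Otherwise it has at most $\Lambda4^i$ pulls. In either case its regret against $v$ is at most $8\Lambda2^i$. Summing over the at most $2k$ arms, and over passes with weights $2^{1-i}$, gives $32k\Lambda J$. Invalid intervals add at most $\delta T\le1$. Finally, $v$ is within $g_I$ of the best mean. □

*Proof of Theorem 2.* We may assume $K\le T$, since otherwise the bounds are trivial. Taking $c_0$ large makes $T$ large.

*The pool.* An unfinished duel is described by a constant number of integers of size $T^{O(1)}$. In SCAN, `low` and `high` are stored as pairs of a sum and a count. So a duel takes $w$ bits, where $\log T\le w=O(\log T)$.

Set $r=1/(\rho D)$ with $\rho\ge1$, and reserve room for $q=\lceil6S/\rho+2\log T\rceil$ duels. By Lemma 3, the number of unfinished duels at a signal is a sum of independent indicators with mean at most $S/\rho$. Such a sum reaches $q$ with probability at most $2^{-q}$ when $q$ is at least six times its mean [17, Theorem 4.4].

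So the pool ever overflows with probability at most $M/T^2\le1/T$. On overflow the agent resets its word, which adds at most 1 to the expected regret. For $c_0$ large enough, the pool occupies
$$qw\le6Sw/\rho+S/2\quad\text{bits}.\tag{11}$$

*Part (i).* Use WALK with $Q=K$, $\bar L=\lceil\log K\rceil$ and $\rho=\max\{1,72w/b\}$. By (11), the memory per state is at most $4\lceil\log K\rceil+\frac32+b/12\le b$.

If $T\le\rho SK$, the bound is trivial. Otherwise take $J=\lceil\frac12\log(T/(\rho SK))\rceil$. The values in Lemma 4 satisfy the conditions of Lemma 3, and there is no regret within groups. The regret on retained slots is
$$O(\rho SK2^J+T2^{-J})=O(\sqrt{\rho SKT}).$$

*Part (ii).* If $b<2$, restart Tsallis-INF on all arms at every signal. This needs no stored bits and gives $O(\sqrt{MKT})+CM$.

If $b\ge2$, use SCAN with $Q=\min\{K,2^{\lfloor b\rfloor-2}\}$, $\bar L=1$ and $\rho=12w$. By (11), the memory per state is at most $\lceil\log Q\rceil+2\le b$.

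If $T\le SK\log^2T$, the bound is trivial. Otherwise take $J=\lceil\frac12\log(T/(SK\log^2T))\rceil$. For large $T$, the conditions of Lemmas 5 and 3 hold. Since $Qk\le2K$, Lemma 3 gives
$$O(SK2^J\log^2T+T2^{-J})=O(\sqrt{SKT}\log T).$$

It remains to add the regret within incumbents, which is zero if $k=1$. By Lemma 5, with probability at least $1-T^{-2}$ every installation raises the incumbent's value. So the expected number of Tsallis-INF runs is at most $M+SQ+2$. Their lengths are independent of the idle payoffs and of the choices made by Tsallis-INF. By Cauchy–Schwarz, Jensen's inequality and $(k-1)Q\le K$, they cost
$$O\big(\sqrt{(k-1)T(M+SQ)}\big)=O\big(\sqrt{(k-1)MT}+\sqrt{SKT}\big).$$
Finally, $k-1\le8K2^{-b}$, and $k=1$ when $b\ge\lceil\log K\rceil+2$. □

### C. Proof of Theorem 3

*Lower bound.* Use the state sequence of Appendix A, and set
$$y=\max\{2^b,(2^b\ell)^{1/(2\beta+1)}\},\qquad K=\lceil\sqrt2\,y\rceil,\qquad\Delta=y^{-\beta}/6.$$
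Divide $[0,1]$ into $K$ equal cells with centres $x_a$. Use Bernoulli payoffs with means
$$\mu_s(x)=\tfrac12+\big(\Delta-|x-x_{\theta_s}|^\beta\big)_+.$$
These satisfy the Hölder condition. Since $2K\le6y$, we have $\Delta\le(2K)^{-\beta}$, so each bump lies within its cell.

A discrete agent can simulate playing a point $x$ in cell $a$. It pulls arm $a$, and reports that payoff with probability $(\Delta-|x-x_a|^\beta)_+/\Delta$ and a fair bit otherwise. The simulation needs no extra stored bits and has no larger regret.

We have $h\ge y2^{-b}\ge1$ and $32\Delta^2\ell\le y^{-2\beta}\ell\le y2^{-b}$. So Lemma 2 gives regret $\Omega(Ty^{-\beta}/(b+1))$. As $\ell\le2T/M$, this is at least a constant times the second term of $\Phi$, divided by $b+1$.

The same construction with one cycle and $b$ replaced by 0 gives the first term of $\Phi$ for every memory size. If $b>\log T$, the first term dominates the second. Hence $R_\beta(b)=\Omega(\Phi(b)/\log T)$.

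*Upper bound.* A uniform grid of $K$ points loses at most $TK^{-\beta}$, and a one-point grid needs no learning. Put
$$K_1=(T/S)^{1/(2\beta+1)},\qquad K_2=(2^bT/M)^{1/(2\beta+1)}.$$
With $K=\lceil\min\{K_1,K_2\}\rceil$, Theorem 2(ii) gives regret
$$O\big(T(S/T)^\gamma\log T+T(2^{-b}M/T)^\gamma\big)+CM.$$
For $b\ge2$, we may instead take $K=\min\{\lceil K_1\rceil,2^{\lfloor b\rfloor-2}\}$. The last sentence of Theorem 2(ii) then gives
$$O\big(T(S/T)^\gamma\log T+T2^{-\beta b}\big)+CM.$$
This second bound is trivial for $b<2$. The better of the two proves the theorem. □
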